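# The Information Cost of Support and Invariance in Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation that aligns different domains must discard information. We determine how much, measured by the conditional entropy of the input given the representation. For one source and $k$ targets, all without atoms, there is always an exactly invariant deterministic representation that is at most $(k+1)$-to-one, and a loss of $\log(k+1)$ bits can be necessary. For one target, we give the exact trade-off between support and information loss. For many targets, sufficient support costs an explicit likelihood-ratio term plus at most $\log\log k+O(1)$ bits. Our main result is that exact invariance is nearly as cheap when the targets change distinct mechanisms of an arbitrary causal model. With bounded likelihood ratios and shifts of constant size, its worst-case cost is $(\tfrac12+o(1))\log\log k$ bits.

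## 1 Introduction

A model is often trained in one place and used in many. A risk score fitted in one hospital is deployed in others, each with its own testing practices. A perception system is installed on devices that each have a different faulty sensor. A common response is to learn a representation whose distribution is the same in every domain (Ben-David et al., 2010; Ganin et al., 2016).

Johansson, Sontag and Ranganath (2019) raised two objections to this approach. Such representations are not invertible, and the lost information contributes an unobservable term to the target risk. Invariance is also more than is needed, since it is enough for the source to cover the target. Their bounds apply to a given representation, and leave open how much loss is unavoidable. We ask: *How close to invertible can a domain-invariant representation be? How much is saved by requiring only sufficient support?*

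First, we show that invariance across $k+1$ continuous domains never requires merging more than $k+1$ inputs. For a single target, we compute the least possible loss at every level of support and relate the loss to the unobservable term.

Second, we show that support can be exponentially cheaper than invariance. Both incur a cost $\Lambda$ determined by the likelihood ratios. The additional cost is at most about $\log\log k$ bits for support, but can be about $\log k$ bits for invariance.

Finally, we show that this gap closes when each target changes one mechanism of the data-generating process. We make no assumption on the causal graph or the dimension. For bounded likelihood ratios, the worst-case cost of exact invariance then grows as $\tfrac12\log\log k$, and the constant $\tfrac12$ is sharp.

## 2 Background

We consider a source $p_0$ and targets $p_1,\dots,p_k$, all atomless probability measures on a standard Borel space $\mathcal X$. Let $\mu$ be a mixture of the domains that dominates all of them, and let $r_a=dp_a/d\mu$. Unless stated otherwise, $X\sim\mu$. Logarithms are in base 2, and $h$ is the binary entropy. We write $\nu(f)=\int f\,d\nu$ and denote pushforwards by $\phi_\#\nu$.

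### 2.1 Information loss

A *representation* is a measurable function $Z=\phi(X)$ into a standard Borel space. It does not observe the domain. Its *information loss* $H(X\mid Z)$ is the average Shannon entropy of the conditional laws $\mu_z$ of $X$ given $Z=z$, where a law that is not purely atomic has infinite entropy (Geiger and Kubin, 2018). The loss is zero exactly when $\phi$ is invertible outside a null set. Dropping an independent continuous feature has infinite loss.

We use *randomized* representations, given by Markov kernels, as a tool. Such a representation is specified by a random probability measure $\mu_Z$ with mean $\mu$. In either case, the law $p_a(Z)$ of $Z$ in domain $a$ has density $\mathbb E[r_a\mid Z]$ with respect to its law under $\mu$.

### 2.2 Support and invariance

**Definition 1.** For $\epsilon\in(0,1]$, a representation is *$\epsilon$-supported* if $p_0(Z)\ge\epsilon\,p_a(Z)$ as measures, for all $a$. Its least possible loss is
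$$L(\epsilon)=\inf\{H(X\mid\phi(X)):\ \phi\text{ is }\epsilon\text{-supported}\}.$$

This is the bounded-ratio condition of Wu et al. (2019). For one target, it agrees with the $\epsilon$-sufficient support of Johansson et al. (2019) when $Z$ is scaled so that the target is uniform on $[0,1]$. A representation is $1$-supported exactly when it is domain-invariant, so $L(1)$ is the cost of invariance.

## 3 Related work

Zhao et al. (2019) showed that invariance forces prediction error under label shift. Recent work studies the tension between overlap and information preservation (Du et al., 2026) and the loss of label information as domains are added (Nguyen et al., 2026).

The closest results concern perfect privacy, with the domain playing the role of the secret. For finite alphabets and randomized maps, Rassouli and Gündüz (2021) express the optimum as a linear program. Counting the atoms of its extreme points bounds the loss by the logarithm of the rank of the constraints (Rassouli et al., 2020, Corollary 1.2). Here that rank can be $k+1$, and this is the best published general bound that we know. Chowdhury et al. (2025) study optimal erasure for groups with finite, disjoint supports. Theorem 1 gives a deterministic counterpart of the rank bound, and Theorems 3 and 4 improve on it. The purification theorem of Dvoretzky et al. (1951) also removes randomization, but does not control $H(X\mid Z)$.

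Several of our tools are borrowed. Pairing arguments like that of Theorem 2 appear in Pinelis (2009) and Kolotilin et al. (2025). Theorem 3 uses soft covering (Wyner, 1975) with a Poisson process, in the spirit of Li and El Gamal (2018). Theorem 4 uses vertex rounding (Beck and Fiala, 1981), geometric weights as in minimum-entropy coupling (Li, 2021), and error feedback as in sigma-delta quantization (Daubechies and DeVore, 2003).

## 4 Nearly invertible invariant representations

### 4.1 Finitely many preimages suffice

**Theorem 1.** *(a) There is a domain-invariant representation that is at most $(k+1)$-to-one. In particular, $L(1)\le\log(k+1)$.*

*(b) For every $\epsilon$, allowing randomized representations does not change $L(\epsilon)$.*

*Proof sketch.* We find at most $k+1$ sets on which the deviations between domains can cancel. We traverse them simultaneously, at speeds chosen by a fixed-point argument to make the cancellation exact, and let $Z$ be the time. This is repeated until the space is exhausted. The full proof is in Appendix A.1.

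**Example 1.** Let $p_0$ be uniform on $k+1=2^m$ cells of equal mass, indexed by $\{\pm1\}^m$. Let the targets have likelihood ratios $1+\chi$, where $\chi$ ranges over the nonconstant parity functions, and take $\mu=p_0$. The identity map shows that $L(1/2)=0$. Invariance forces $\mathbb E[\chi\mid Z]=0$ for every $\chi$, so the cell is uniform given $Z$. Hence $L(1)=\log(k+1)$.

### 4.2 A single target

Let $k=1$ and $\Delta=\epsilon r_1-r_0$. The lack of support is $D=\mu(\Delta_+)$, and the available slack is $\mu(\Delta_-)=D+1-\epsilon$. Let $S_\pm$ be the nondecreasing quantile function of $1/|\Delta|$ under the finite measure $\Delta_\pm\mu$, defined on $(0,\mu(\Delta_\pm))$. Merging two points of masses $\alpha$ and $\beta$ costs
$$c(\alpha,\beta)=(\alpha+\beta)\,h\!\left(\frac{\alpha}{\alpha+\beta}\right).$$

**Theorem 2.** *For one target and every $\epsilon\in(0,1]$,*
$$L(\epsilon)=\int_0^D c\big(S_+(u),\,S_-(D-u)\big)\,du .$$

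The proof is in Appendix A.2.

**Example 2 (Removing classes).** In the experiments of Johansson et al. (2019), a target is formed by deleting some classes from the source. Suppose that they have total mass $q$, and take $\mu=p_0$. Then $L(\epsilon)=0$ for $\epsilon\le1-q$, whereas $L(1)=h(q)$. All of this loss concerns the label, because invariance makes $Z$ independent of whether the class was deleted. Replacing the target by $(1-t)p_0+tp_1$ leaves the set of invariant representations unchanged, so the cost remains $h(q)$ however small $t>0$ is.

### 4.3 Information loss and adaptation error

Assume covariate shift, and let $\ell=\ell(f(Z),Y)\in[0,1]$ be the loss of a predictor $f$. The unobservable term of Johansson et al. (2019) is
$$\eta=\mathbb E_{z\sim p_1(Z)}\big[\,\mathbb E_{p_1}[\ell\mid z]-\mathbb E_{p_0}[\ell\mid z]\,\big].$$
They conjectured that near-invertibility limits $\eta$ under smoothness assumptions. When invertibility is measured in bits, a bound holds without smoothness.

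**Proposition 1.** *Let $k=1$ and $\mu=(p_0+p_1)/2$. Every $\epsilon$-supported representation satisfies $|\eta|\le 2H(X\mid Z)/c(\epsilon,1)$, and the constant is sharp.*

*Proof.* Let $\alpha=\mathbb E[r_0\mid Z]$ and $\beta=\mathbb E[r_1\mid Z]$, so that $\alpha+\beta=2$ and $\alpha\ge\epsilon\beta$. Let $t$ be the total variation distance between $p_0(\cdot\mid Z)$ and $p_1(\cdot\mid Z)$. Covariate shift gives $|\eta|\le\mathbb E[\beta t]$. Split the two conditional laws into a common part and mutually singular parts of mass $t$. By concavity, $\mu_Z$ has entropy at least $t\,h(\alpha/2)=t\,c(\alpha,\beta)/2\ge\beta t\,c(\epsilon,1)/2$.

For equality, let the source be uniform on $[0,1]$ with label 0 and the target uniform on $[2,3]$ with label 1. Take $\phi(x)=x$ on the source, $\phi(x)=\epsilon(x-2)$ on the target, $f=0$, and the zero-one loss. ∎

## 5 Many target domains

In this section we assume $p_a\ll p_0$ and take $\mu=p_0$. Define
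$$M(x)=\max\{1,r_1(x),\dots,r_k(x)\},\qquad \Lambda=\mathbb E\log M(X).$$

### 5.1 The cost of support

**Theorem 3.** *For every $\epsilon\in(0,1]$, $L(\epsilon)\ge\Lambda-\log(1/\epsilon)$. For $\epsilon<1$,*
$$L(\epsilon)\le\Lambda+\log\log(k+1)+C_\epsilon,$$
*where $C_\epsilon$ depends only on $\epsilon$. For each fixed $\epsilon$, there are families with $k\to\infty$ and $L(\epsilon)\ge\Lambda+(1-o(1))\log\log k$.*

*Proof sketch.* A point with likelihood ratio $M$ has conditional probability at most $1/(\epsilon M)$. Conversely, randomly pooling points with weights of order $1/(M\log k)$ approximately balances all $k$ targets. See Appendix A.3.

### 5.2 Incorporating assumptions on the shift

By Example 1, the upper bound of Theorem 3 fails for invariance. We recover it under a form of the sparse mechanism shift hypothesis (Schölkopf et al., 2021). Write $X=(X_1,\dots,X_d)$ in a causal order, and let $P_i(\cdot\mid x_{<i})$ be the source conditional, or *mechanism*, of $X_i$.

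**Assumption 1 (Single-mechanism shifts).** Each target $a$ differs from the source only in mechanism $i(a)$, and at most $s\le k$ targets change the same mechanism. For some $\tau>0$, each target has a statistic $g_a(x_{\le i(a)})\in[-1,1]$ such that $P_{i(a)}g_a=0$ and
$$\mathbb E_{p_b}[g_a]=\tau\,\mathbf 1[a=b]\qquad\text{whenever } i(b)=i(a).$$

When $s=1$, it suffices that each target be at total variation distance at least $\tau$ from the source: take $g_a$ proportional to $\mathbf 1[r_a>1]-P_{i(a)}(r_a>1)$. A shift may depend arbitrarily on earlier variables, and may vanish for many of their values.

**Theorem 4.** *Under Assumption 1, for $k\ge4$ and an absolute constant $C$,*
$$\Lambda\ \le\ L(1)\ \le\ \Lambda+\log(\Lambda+2)+\tfrac12\log\log k+\log\log\log k+C\log\frac{2s}{\tau}.$$

*Proof sketch.* We build $\mu_Z$ one coordinate at a time, as a weighted set of trajectories. Most of the mass lies on a small set, which balances each shift approximately. A sequence of ever lighter reserves cancels the remaining error by tilting the current mechanism. The tilts have mean zero, so the law of $X$ is preserved.

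A reserve can act only if enough of its trajectories lie where the shift is active, and earlier tilts may have moved them elsewhere. We show that tilts of size about $1/\sqrt{\log k}$ are safe, however many are applied. The main set must therefore have accuracy $1/\sqrt{\log k}$, which costs $\frac12\log\log k$ bits. The full proof is in Appendix A.4.

The next result shows that this cost is necessary.

**Theorem 5.** *For every $k\ge4$, there are targets that change distinct mechanisms, have likelihood ratios at most 2, and are at total variation distance at least $1/4$ from the source, for which*
$$L(1)\ge\tfrac12\log\log k-2 .$$

*Proof.* Let $n=\lfloor\log(k+1)\rfloor\ge\frac12\log k$ and $b=\lceil\sqrt{2n}\rceil\le2\sqrt n$. For each sign string $u$ of length less than $n$, let $X_u$ be an independent fair sign. Order these variables by the length of $u$, and append a uniform variable to remove atoms.

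Associate with each string $u$ of length at most $n$ the walk whose $l$th step is $u_lX_{u_{<l}}$. Under the source this is a simple random walk. Let $A_u$ indicate that it has not visited $-b$. Kolmogorov's inequality gives $\mathbb EA_u\ge1/2$.

For $|u|<n$, define a target by $r_u=1+A_uX_u$. It changes only the mechanism of $X_u$, and its distance from the source is $\mathbb EA_u/2\ge1/4$. Give each of the remaining $k+1-2^n$ targets a fresh sign $X'$ and the ratio $1+X'$.

For $|u|=n$, the function
$$F_u=b+\sum_{l=1}^n u_l\,(r_{u_{<l}}-1)$$
equals $b$ plus the walk stopped at $-b$, so $F_u\ge0$. Invariance gives $\mu_Z(F_u)=b$ for all $u$, almost surely. For any input $x$, choose $u_l=x_{u_{<l}}$ recursively. Then every step is $+1$ and $F_u(x)=b+n$. Hence $\mu_Z(\{x\})\le b/(b+n)\le2/\sqrt n$, and $H(X\mid Z)\ge\frac12\log n-1$. ∎

Together with Theorem 1 and Example 1, these results give the following comparison.

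> With likelihood ratios at most 2, exact invariance to $k$ arbitrary targets costs up to $\log(k+1)$ bits. If the targets change distinct mechanisms, each by at least $1/4$ in total variation, the worst-case cost is $(\frac12+o(1))\log\log k$ bits.

**Remark 1.** The logarithmic dependence on $s$ and $\tau$ is also needed. Example 1 satisfies Assumption 1 with $d=1$, $s=k$ and $\tau=1$. Next, take $k+1$ equally likely cells, let $X_i$ indicate cell $i$ for $i\le k$, and let target $i$ force $X_i=0$. Here $s=1$, $M\le2$ and $\tau=1/(k+1)$. The functions $r_i-1$ span all centered functions of the cell, so $L(1)=\log(k+1)$.

**Example 3 (Shift interventions).** Let $X_i=f_i(X_{<i})+U_i$ for $i\le k$, with arbitrary $f_i$ and independent standard Gaussian noise. Let target $i$ add a fixed $\delta>0$ to $U_i$, so that $\ln r_i=\delta U_i-\delta^2/2$. By Theorems 3 and 4,
$$L(\epsilon)=\delta\sqrt{2\ln k}\,\log e+O(\log\log k)$$
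for every fixed $\epsilon\in(0,1]$. To first order, support and invariance cost the same.

## 6 Discussion

We have measured how far a representation must be from invertible in order to provide support or invariance. For a single target the loss is at most one bit. By Proposition 1, that bit can account for the entire target error, so the guarantee becomes useful only when the loss is well below it. For many targets, the advantage of support over invariance depends on the structure of the shifts. It can be nearly $\log k$ bits in general, but is $O(\log\log k)$ when the targets change distinct mechanisms by a constant amount.

Our lower bounds apply to every encoder. Our upper bounds use measurable maps built from the population distributions, and we do not claim that these are smooth or learnable from samples. The corresponding costs for Lipschitz encoders remain open, as does the need for the terms $\log(\Lambda+2)$ and $\log\log\log k$ in Theorem 4.

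## A Proofs

### A.1 Proof of Theorem 1

We use two standard facts. An atomless finite measure on a standard Borel space is isomorphic, up to null sets, to Lebesgue measure on an interval. The mean of a distribution on $\mathbb R^k$ lies in the relative interior of the convex hull of its support.

In Lemmas 1 and 2, $\mu$ is any finite atomless measure and $v$ is an integrable vector-valued function.

**Lemma 1 (Cancellation).** *Let $u_1,\dots,u_m$ span a subspace $F$, with $\sum_j\alpha_ju_j=0$ and $0<\alpha_j\le1$. The following holds for all $\delta>0$ below a threshold that depends only on these data.*

*Let $A_1,\dots,A_m$ be disjoint sets of measure at least $2\theta>0$, with $v\in F$ and $|v-u_j|\le\delta$ on $A_j$. Let $\nu$ be an atomless $F$-valued measure on $[0,1]$ with total variation less than $\delta\theta$. Then there are sets $A_j'\subseteq A_j$ of positive measure and a map $\psi:\bigcup_jA_j'\to[0,1]$, injective on each $A_j'$, such that $\psi_\#(v\mu)=-\nu$.*

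*Proof.* For a suitable $\kappa>0$, the map $z\mapsto|\nu|([0,z])/\delta+\kappa z$ is a homeomorphism onto $[0,\theta]$. After this change of variable, $\Gamma(z)=\nu([0,z])$ is $\delta$-Lipschitz on $[0,\theta]$.

Identify $A_j$ with $[0,\mu(A_j)]$ and set $E_j(t)=\int_0^t(v-u_j)$, extended by constants to $\mathbb R$. Each $E_j$ is $F$-valued and $\delta$-Lipschitz. Choose linear functionals $B_j$ on $F$ with $\sum_jB_j(y)u_j=y$, and let $K$ bound their norms. Take $\delta$ so small that $2(m+1)K\delta\le\min_j\alpha_j/2$. For each $z$, the right side of
$$y=-\Gamma(z)-\sum_jE_j\big(\alpha_jz+B_j(y)\big)$$
is a $\frac12$-contraction in $y\in F$. Its fixed point $y(z)$ satisfies $y(0)=0$ and is $2(m+1)\delta$-Lipschitz.

Thus $t_j(z)=\alpha_jz+B_j(y(z))$ has slopes in $[\alpha_j/2,\,3\alpha_j/2]$. Put $A_j'=[0,t_j(\theta)]$ and $\psi=t_j^{-1}$ on $A_j'$. For every $z$,
$$\int_{\psi\le z}v\,d\mu=\sum_j\big(t_j(z)u_j+E_j(t_j(z))\big)=y(z)+\sum_jE_j(t_j(z))=-\Gamma(z).\qquad∎$$

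**Lemma 2 (Folding).** *If $v$ takes values in a $k$-dimensional space and $\mu(v)=0$, there is an at most $(k+1)$-to-one map $\phi$ with $\phi_\#(v\mu)=0$.*

*Proof.* It suffices to construct such a map on some set of positive measure. Indeed, a maximal disjoint family of such sets is countable. Since $v$ integrates to zero on the complement of their union, maximality forces that complement to be null. We then give the maps disjoint ranges and map the null set injectively.

Let $V_1,V_2,\dots$ be independent samples of $v$ under normalized $\mu$. They are almost surely dense in the support of their law, so $0$ lies in the convex hull of finitely many of them. Let $m$ be the least integer with $\Pr(0\in\operatorname{conv}(V_1,\dots,V_m))>0$.

Almost surely on this event, no proper subset contains $0$ in its hull. By Carathéodory's theorem, $m\le k+1$, the $V_j$ are distinct, and $\sum_j\alpha_jV_j=0$ with all $\alpha_j\in(0,1]$. In particular, any $m-1$ of them span the same space $F$, which contains the remaining one.

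Condition on all samples except $V_j$, which fixes their span. Almost surely, if $V_j$ lies in that span, then it lies in the support of its law restricted to that span. We may therefore fix an outcome $u_1,\dots,u_m$ for which the sets $A_j=\{v\in F,\ |v-u_j|\le\delta\}$ have positive measure for every $\delta>0$. They are disjoint for small $\delta$. Apply Lemma 1 with $\nu=0$. ∎

**Part (a).** Let $v=(r_a-1)_{a=0}^k$. Since $\mu$ is a mixture of the domains, $v$ takes values in a $k$-dimensional space. Apply Lemma 2.

**Part (b).** A representation is $\epsilon$-supported exactly when $\mathbb E[v\mid Z]$ lies in
$$\mathcal K=\{y:\ 1+y_0\ge\epsilon(1+y_a)\text{ for all }a\},$$
a closed convex set containing $0$. Let $Z'$ be a randomized representation with this property, and fix $\gamma\in(0,1)$.

Choose distinct $u_1,\dots,u_m$ in the support of the law of $v$ that span the same space as that support and have a positive linear relation. Take $\delta$ as in Lemma 1, small enough that the sets $U_j=\{|v-u_j|\le\delta\}$ are disjoint. These choices do not depend on $\gamma$. Put $\theta=\gamma\min_j\mu(U_j)/2$.

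Choose a finite partition in which each $U_j$ is a union of cells. Write $C$ for the cell of $X$ and $\bar v=\mathbb E[v\mid C]$. Take the partition so fine that $\mathbb E|v-\bar v|<\delta\theta/2$. Quantizing $\Pr(C=\cdot\mid Z')$ gives a finite-valued function $T$ of $Z'$ with
$$H(C\mid T)\le H(X\mid Z')+\gamma .$$
By convexity, $y_t=\mathbb E[v\mid T=t]\in\mathcal K$.

Cut each cell $c$ into a reserve of mass $\gamma\mu(c)$ and pieces $G_{c,t}$ of mass $(1-\gamma)\Pr(C=c,T=t)$. Let $G$ be the union of these pieces. Choose disjoint intervals $I_t\subset[0,1]$, and let $\psi$ map each $G_{c,t}$ injectively to $I_t$, carrying $\mu$ to a multiple of Lebesgue measure.

Let $\nu$ be the pushforward under $\psi$ of the measure that equals $(v-y_t)\mu$ on $G_{c,t}$. Write $v-y_t=(v-\bar v)+(\bar v-y_t)$. The second term pushes forward to a uniform measure on $I_t$ with total $(1-\gamma)\mathbb E[(\bar v-v)\mathbf 1[T=t]]$. Hence $\nu$ has total variation at most $2\mathbb E|v-\bar v|<\delta\theta$.

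Apply Lemma 1 to the reserve parts of the $U_j$ to extend $\psi$ and cancel $\nu$. The extension only adds mass, so the conditional mean of $v$ at almost every point of $I_t$ is now $\lambda y_t$ for some $\lambda\in[0,1]$. This lies in $\mathcal K$. Since $\mathbb E y_T=0$, the integral of $v$ over the unused reserve is zero. Apply Lemma 2 there, with a separate range.

The resulting deterministic $Z$ is $\epsilon$-supported. Conditioning on whether $X\in G$ gives
$$H(X\mid Z)\le h(\gamma)+H(C\mid T)+\gamma\log(m+k+1).$$
Let $\gamma\to0$. ∎

In the remaining proofs we may therefore use randomized representations.

### A.2 Proof of Theorem 2

A representation is $\epsilon$-supported exactly when $\mathbb E[\Delta\mid Z]\le0$. Call a measure $\kappa$ on pairs $(x,x')$ a *matching for $\mu$* if its first marginal is $\Delta_+\mu$ and its second is at most $\Delta_-\mu$. Put $\alpha=1/\Delta(x)$ and $\beta=1/|\Delta(x')|$.

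A matching defines a representation. The output $(x,x')$ receives mass $\alpha\,d\kappa$ from $x$ and $\beta\,d\kappa$ from $x'$, and all remaining mass is revealed unchanged. This representation is $\epsilon$-supported and has loss $\int c(\alpha,\beta)\,d\kappa$.

Conversely, let $Z$ be $\epsilon$-supported. Then
$$\kappa_z=(\Delta_+\mu_z)\otimes(\Delta_-\mu_z)\,/\,\mu_z(\Delta_-)$$
is a matching for $\mu_z$, where $\kappa_z=0$ if the denominator vanishes. Revealing its output in addition to $Z$ cannot increase the loss. Thus $H(X\mid Z)\ge\int c\,d\kappa$ for the matching $\kappa=\mathbb E\kappa_Z$.

It remains to minimize over matchings. Direct integration gives $c(\alpha,\beta)=\log e\int_0^\alpha\!\int_0^\beta(a+b)^{-1}\,db\,da$, so
$$\int c\,d\kappa=\log e\int_0^\infty\!\!\int_0^\infty\frac{\kappa(\alpha>a,\ \beta>b)}{a+b}\,db\,da .$$
Every matching satisfies
$$\kappa(\alpha>a,\ \beta>b)\ge\big(D-(\Delta_+\mu)(\alpha\le a)-(\Delta_-\mu)(\beta\le b)\big)_+ .$$
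Equality holds for all $a,b$ when $(\alpha,\beta)$ is distributed as $(S_+(u),S_-(D-u))$ under Lebesgue measure on $(0,D)$. Disintegrating $\Delta_\pm\mu$ over the values of $\Delta$ gives a matching with this distribution. ∎

### A.3 Proof of Theorem 3

**Lower bound.** We have $\mu_z(\{x\})\,r_a(x)\le\mu_z(r_a)\le1/\epsilon$ for all $a$. Thus $\mu_z(\{x\})\le1/(\epsilon M(x))$. Take logarithms and average.

**Upper bound.** Let $\beta=(1-\epsilon)/2$, $\gamma=1/(k+1)$ and $N=\lceil3\beta^{-2}\ln(4(k+1)^3/\beta^2)\rceil$. Let $\Pi$ be a Poisson process with the finite intensity $NM\mu$, and set
$$\xi=\sum_{x\in\Pi}\frac{\delta_x}{NM(x)},\qquad R_a=\xi(r_a),\quad 0\le a\le k.$$
Then $\mathbb E\xi=\mu$. Each $R_a$ is compound Poisson with mean 1 and jumps in $[0,1/N]$. Therefore $\mathbb ER_a^2\le2$, and Chernoff's bound gives $\Pr(|R_a-1|>\beta)\le2e^{-N\beta^2/3}$.

Give $(\Pi,X)$ the joint law $\Pr(d\Pi)\,\xi(dx)$. Then $X\sim\mu$, and its conditional law is $\xi/R_0$. With expectations under the original Poisson law,
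$$H(X\mid\Pi)=\Lambda+\log N+\mathbb E[R_0\log R_0]\le\Lambda+\log N+1 ,$$
because $\mathbb E[R_0\log R_0]\le\log\mathbb ER_0^2$ by Jensen's inequality.

Call $\Pi$ bad if $|R_a-1|>\beta$ for some $a$. In domain $a$ this has probability $\mathbb E[R_a\mathbf 1_{\rm bad}]\le\sqrt{2\Pr(\text{bad})}\le\beta\gamma$. Let $B$ be the event that $\Pi$ is bad or an independent coin of bias $\gamma$ lands heads. In every domain, $B$ has probability between $\gamma$ and $(1+\beta)\gamma$.

Outside $B$, output $\Pi$. There $R_0\ge1-\beta\ge\epsilon(1+\beta)\ge\epsilon R_a$. On $B$, output the representation given by Theorem 1(a) for the $k+1$ laws of $X$ conditioned on $B$. Its likelihood ratios are at most $1+\beta\le1/\epsilon$. The total loss is at most $H(X\mid\Pi)+2\gamma\log(k+1)\le\Lambda+\log N+3$.

**Sharpness.** Split the source into $bm$ cells of equal mass, where $b=\lceil\log m\rceil$. For each set of $m$ cells, let one target be the source conditioned on their union. Then $\Lambda=\log b$ and $k\le2^{bm}$.

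Given an $\epsilon$-supported $Z$, the $m$ likeliest cells have total probability at most $1/(b\epsilon)$, and every other cell has probability at most $1/m$. Hence, for large $m$,
$$L(\epsilon)\ge\Big(1-\frac1{b\epsilon}\Big)\log m\ge\log m-\frac1\epsilon .$$
Since $\log\log k\le\log m+\log b$ and $\log b=o(\log m)$, the claim follows. ∎

### A.4 Proof of Theorem 4

The lower bound is part of Theorem 3. Below, $\|\cdot\|$ is the $\ell_1$ norm.

**Lemma 3 (Rounding).** *Any random vectors $V_1,\dots,V_m$ in $\mathbb R^s$ with $\|V_j\|\le\rho$ can be coupled so that $\|\sum_j(V_j-\mathbb EV_j)\|\le2s\rho$ almost surely.*

*Proof.* First suppose that the supports are finite. Consider the polytope of tuples of laws on these supports whose means sum to $\sum_j\mathbb EV_j$. It is defined by nonnegativity and $m+s$ equations, so at any vertex at most $s$ of the laws are not point masses. Write the given tuple as a mixture of vertices, draw a vertex, and sample from its laws. At most $s$ terms differ from their conditional means, each by at most $2\rho$. The general case follows by weak limits. ∎

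The admissible couplings form a nonempty compact set whose graph is closed in the marginals, so one can be selected measurably. By conditioning, it extends to random objects of which the $V_j$ are functions.

At coordinate $i$, let $v$ and $g$ be the vectors $(r_a-1)$ and $(g_a)$ over targets with $i(a)=i$. They may be empty. Both depend only on $x_{\le i}$. After modification on a null set of histories,
$$P_iv=P_ig=0,\qquad P_i\|v\|\le2s,\qquad\|v\|\le sM$$
hold everywhere. The matrix $G_i=P_i(vg^\top)$ is a function of $x_{<i}$ with entries in $[-1,1]$ and mean $\tau I$. Set
$$n=\Big\lceil\frac{192s^2}{\tau^2}\ln\frac{2s^2k(k+1)}{\tau}\Big\rceil,\qquad\gamma=\frac1{2+\log n},\qquad\beta_*=\frac{\tau}{24s\sqrt n}.$$

**Step 1: Extending a group.** A *group* is a finite list of histories, called particles, with weights summing to one. We regard it as a probability measure. A group of *precision* $\beta$ starts with $N=\lceil4s/\beta\rceil$ empty histories of weight $1/N$.

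Suppose that each particle is assigned a probability law $Q\le2P_i$ for its next coordinate. For a particle of weight $w\le1/N$, call a value $y$ *large* if $w\|v(y)\|>2\beta$. For large $y$, put $\lambda(y)=\beta/(w\|v(y)\|)<1/2$. Then
$$\int_{\rm large}\frac{Q(dy)}{\lambda(y)}\le\frac{4sw}{\beta}\le1 ,$$
and in particular $Q(\text{large})\le1/2$.

Draw a large value from the subprobability law $Q(dy)/\lambda(y)$. If one is drawn, split off a *child* with next coordinate $y$ and weight $\lambda(y)w$. The particle itself keeps the remaining weight and continues with an independent draw from $Q$ conditioned on not being large.

Let $\xi$ be the resulting random probability measure on the next coordinate. Its mean agrees with $Q$ on large values, is proportional to $Q$ elsewhere, and has mass one. So $\mathbb E\xi=Q$. Also $\|w\,\xi(v)\|\le3\beta$. We couple the particles by Lemma 3, so that the group's average of $v$ is within $6s\beta$ of its expectation.

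**Step 2: Cancelling errors.** Level 0 is one group of precision $\gamma\beta_*$. Each level $\ell\ge1$ is the average of $n$ groups of precision $\beta_*$. Write $\pi_i^\ell$ for level $\ell$ after $i$ coordinates, and let $\mathcal F_i$ contain all choices made at all levels through coordinate $i$.

At coordinate $i$, first extend level 0 using $Q=P_i$, and set $e_0=\frac{1-\gamma}{\gamma}\pi_i^0(v)$. Then treat $\ell=1,2,\dots$ in order. Let $\hat G=\pi_{i-1}^\ell(G_i)$. Call $(i,\ell)$ *good* if every entry of $\hat G-\tau I$ has absolute value at most $\tau/(2s)$. In that case $\|\hat G^{-1}\|\le2/\tau$ in operator norm. Define the tilt
$$b=\begin{cases}-2\hat G^{-1}e_{\ell-1}&\text{if }(i,\ell)\text{ is good},\\0&\text{otherwise.}\end{cases}$$
Extend the $n$ groups using $Q=(1+\langle b,g\rangle)P_i$, independently given all earlier choices. The conditional mean of $\pi_i^\ell(v)$ is $\hat Gb$. Set $e_\ell=\pi_i^\ell(v)-\hat Gb$.

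By induction on $\ell$, we have $\|e_\ell\|\le6s\beta_*=\tau/(4\sqrt n)$ and $\mathbb E[e_\ell\mid\mathcal F_{i-1}]=0$. Since $\hat G$ is $\mathcal F_{i-1}$-measurable, every tilt satisfies
$$\|b\|\le n^{-1/2},\qquad\mathbb E[b\mid\mathcal F_{i-1}]=0.\tag{1}$$
Thus $Q$ is a probability law with $Q\le2P_i$, and $\mathbb E[\pi_i^\ell\mid\mathcal F_{i-1}]=\pi_{i-1}^\ell\otimes P_i$.

Let $Z$ record the entire construction, and put
$$\mu_Z=(1-\gamma)\,\pi_d^0+\gamma\sum_{\ell\ge1}2^{-\ell}\pi_d^\ell .$$
Then $\mathbb E\mu_Z=\mu$, so $Z$ is a randomized representation. Later extensions preserve the weight of each earlier history. The errors at coordinate $i$ therefore telescope:
$$\mu_Z(v)=\gamma\sum_{\ell\ge1}2^{1-\ell}e_{\ell-1}\,\mathbf 1[(i,\ell)\text{ is not good}].\tag{2}$$

**Step 3: The levels remain good.** Fix $\ell\ge1$ and drop it from the notation. Let $f:\mathcal X\to[-1,1]$, and define $f_d=f$ and $f_{i-1}=P_if_i$. Put $\theta=\tau/(4s)$, $u=\theta/12$ and $\Phi(y)=y-\theta y^2$. We claim that
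$$\exp\big(nu\,\pi_i(\Phi(f_i))\big)$$
is a supermartingale with respect to $(\mathcal F_i)$.

Let $F=\Phi(f_i)-\Phi(f_{i-1})$, $\sigma=\pi_{i-1}\otimes P_i$ and $V=\sigma((f_i-f_{i-1})^2)$. Then $\sigma(F)=-\theta V$, $\sigma(F^2)\le4V$ and $|uF|\le1$. Set
$$\alpha=\sigma(e^{uF}-1),\qquad\zeta=\sigma\big(g\,(e^{uF}-1)\big).$$
On $[-1,1]$ we have $e^t-1\le t+t^2$ and $|e^t-1|\le2|t|$. Hence
$$\alpha\le(4u^2-u\theta)V,\qquad\|\zeta\|_\infty\le4u\sqrt V .$$

Given $\mathcal F_{i-1}$ and $b$, the groups are independent. Apply Jensen's inequality within each group, and then the AM–GM inequality across groups:
$$\mathbb E\big[e^{nu\,\pi_i(F)}\mid\mathcal F_{i-1},b\big]\le(1+\alpha+\langle b,\zeta\rangle)^n\le e^{n\alpha+n\langle b,\zeta\rangle}.$$
By (1), $n\langle b,\zeta\rangle$ is centered given $\mathcal F_{i-1}$ and has absolute value at most $4u\sqrt{nV}$. Hoeffding's lemma gives
$$\mathbb E\big[e^{nu\,\pi_i(F)}\mid\mathcal F_{i-1}\big]\le e^{nuV(12u-\theta)}=1,$$
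which proves the claim.

If $\pi_d(f)>\mu(f)+2\theta$, then $\pi_d(\Phi(f))>\Phi(\mu(f))+\theta$. By Markov's inequality this has probability at most $e^{-n\theta^2/12}$. Apply this to the entries of $\pm G_i$, noting that $\pi_d(G_i)=\pi_{i-1}(G_i)$:
$$\Pr\big((i,\ell)\text{ is not good}\big)\le2s^2e^{-n\theta^2/12}\le\frac{\tau}{k(k+1)} .$$
Let $y=(\mu_Z(r_a)-1)_{a=1}^k$. At most $k$ mechanisms are changed, so (2) gives
$$\mathbb Ey=0,\qquad\mathbb E\|y\|\le\frac{\tau}{k+1}.\tag{3}$$

**Step 4: Counting particles.** Draw $X$ from $\mu_Z$ by selecting a level, a group and a particle. The first two choices have entropy $h(\gamma)+\gamma(2+\log n)\le2$.

Fix a group of precision $\beta$ with $N$ initial particles. The *birth weight* of a particle is $1/N$ if it is initial, and its weight when split off otherwise. A child is born with weight $\beta/\|v\|$, evaluated on its own history. Hence a particle with final history $x$ has birth weight at least $1/(NM(x))$.

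A child's birth weight is less than half of its parent's. So among particles with birth weight in $[2^{-j}/N,\,2^{1-j}/N)$, none descends from another. Their birth weights therefore sum to at most one, and there are at most $2^jN$ of them.

Let $J=\lceil\log M(X)\rceil$. Given $Z$, the group and $J$, fewer than $2^{J+1}N$ particles are possible. We have $\mathbb EJ\le\Lambda+1$, and comparison with a geometric law gives $H(J)\le\log(\Lambda+2)+2$. Every group has $N\le120s^2\sqrt n/(\gamma\tau)$. Thus
$$H(X\mid Z)\le\Lambda+\log(\Lambda+2)+\tfrac12\log n+\log(2+\log n)+\log\frac{s^2}{\tau}+13.\tag{4}$$

**Step 5: Exact invariance.** The identity $\mu(r_bg_a)=\tau\mathbf 1[a=b]$ holds for all targets $a,b$. It is assumed when $i(a)=i(b)$, and otherwise follows by integrating out the later of the two coordinates.

Hence $(1\pm g_a)\mu$ is an atomless probability measure under which $r_b-1$ has mean $\pm\tau\mathbf 1[a=b]$. Apply Lemma 2 to this measure and the centered vector of likelihood ratios. The conditional laws give a random probability measure $\omega_a^\pm$ that has mean $(1\pm g_a)\mu$, has at most $k+1$ atoms, and satisfies $\omega_a^\pm(r_b-1)=\pm\tau\mathbf 1[a=b]$ almost surely. Draw these measures independently of $Z$, and set
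$$\nu=\frac1\tau\sum_{a=1}^k|y_a|\,\omega_a^{-\operatorname{sign}y_a}.$$
Then $(\mu_Z+\nu)(r_b-1)=0$ for every $b$. By (3),
$$\mathbb E\nu=\frac1\tau\Big(\mathbb E\|y\|-\sum_a\mathbb E[y_a]\,g_a\Big)\mu=\kappa\mu,\qquad\kappa\le\frac1{k+1}.$$

Let $W=(Z,\omega)$, and give $(W,X)$ the joint law $\Pr(dW)\,(\mu_Z+\nu)(dx)/(1+\kappa)$. Then $X\sim\mu$ and $W$ is exactly invariant. Conditioning on whether $X$ came from $\mu_Z$ or from $\nu$ gives
$$H(X\mid W)\le1+H(X\mid Z)+\kappa\log\big(k(k+1)\big)\le H(X\mid Z)+3 ,$$
where $H(X\mid Z)$ is the loss bounded in (4).

Finally, $s\le k$ implies $\log n\le\log\log k+O(\log(2s/\tau))$. Substituting this in (4) and applying Theorem 1(b) completes the proof. ∎
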